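# Rank as the Potential: A Short Route to First-Order Critical Points of Schatten-Regularized Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji, Sze, Zhou, So and Ye showed that a potential reduction algorithm finds an $\epsilon$-optimal solution or an $\epsilon$-first-order critical point of a Schatten $p$-regularized semidefinite program (SDP) in polynomial time. They assume a bounded feasible region, a strictly feasible starting point, and a lower bound on the linear part of the objective. Under the same assumptions, we obtain the polynomial-time guarantee from elementary linear algebra. For $n\times n$ matrices, at most $n-1$ classical rank reduction steps produce an *exact* first-order critical point, and one further step produces a positive definite $\epsilon$-first-order critical point. The operation count does not depend on $\epsilon$. We also give a short, self-contained proof for the original algorithm, with its original iteration bound. All results are for exact real arithmetic, with spectral decompositions and elementary functions as primitives.**

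## I. Introduction

Locating the nodes of a network from pairwise distances amounts to finding a low-rank matrix in the feasible region of an SDP. To encourage low rank, Ji et al. [1] penalize the Schatten $p$-quasi-norm, where $p\in(0,1)$. The penalized problem is $\mathcal{NP}$-hard. Nevertheless, their main result [1, Theorem 1] states that an interior-point algorithm reaches an approximately optimal or approximately critical point in polynomial time.

The analysis in [1] extends the potential reduction arguments of Karmarkar [2], Ye [3] and Ge et al. [4]. It uses concavity and differentiability properties of spectral functions, whose proofs are omitted there, together with a log-determinant estimate and the KKT system of a ball-constrained subproblem. Later barrier methods handle broader classes of objectives [5], [6], again by bounding the decrease of a potential. For concave objectives, the Frank–Wolfe method has a very short analysis [7], [8], but here each of its iterations would require solving an SDP. It is thus natural to ask whether any estimate of progress is needed at all.

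Our first contribution is to show that none is. The first-order conditions of [1] are imposed on the range of the current matrix. If the constraint matrices, restricted to that range, span all symmetric matrices, then the conditions can be met by solving a linear system. If they do not, then there is a feasible direction along which the rank can be lowered. Hence, the rank itself serves as the potential. Since the algorithm of [1] returns a positive definite matrix, we also show how to move from the final point into the interior while remaining $\epsilon$-critical.

The rank reduction step is not ours. It underlies the rank bounds of Barvinok [9] and Pataki [10]; see also [11]. The closest precedent for our use of it is the observation of Ge et al. [4] that basic feasible solutions are local minimizers in $\ell_p$-minimization over a polyhedron. What we add is the application to the semidefinite conditions of [1] and the passage to the interior, neither of which we have seen in the literature.

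The above argument replaces the algorithm, whereas the theorem in [1] names a particular one. Our second contribution is therefore a direct proof for that algorithm. This proof is the classical one in shortened form, and we claim no new principle for it. Neither proof uses any lemma of [1] or an SDP solver.

Section II fixes the setting. Section III contains the rank reduction proof, Section IV treats the original algorithm, and Section V concludes.

## II. Preliminaries

Let $\mathcal S^n$ be the space of $n\times n$ symmetric matrices, with inner product $\operatorname{tr}(XY)$. Given $C,A_1,\dots,A_m\in\mathcal S^n$, $b\in\mathbb R^m$, $\mu>0$ and $p\in(0,1)$, consider
$$
\Gamma^*=\min_{Z\in\mathcal F}\ \pi(Z),\qquad \pi(Z)=\operatorname{tr}(CZ)+\mu f_p(Z), \tag{1}
$$
where $f_p(Z)=\operatorname{tr}(Z^p)$ and
$$
\mathcal F=\{Z\succeq0:\operatorname{tr}(A_iZ)=b_i\text{ for }i=1,\dots,m\}.
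$$
Throughout, we work under the assumptions of [1]:

1) $\|Z\|_F\le R<\infty$ for all $Z\in\mathcal F$.
2) $\operatorname{tr}(CZ)\ge0$ for all $Z\in\mathcal F$.
3) A point $Z_0\in\mathcal F$ with $Z_0\succeq rI$, where $r>0$, is given.

As in [1], the lower bound in the second assumption is normalized to zero. For another known bound $\underline\theta$, replace $\pi$ by $\pi-\underline\theta$. Note that $0\notin\mathcal F$, for otherwise $b=0$ and $\mathcal F$ would contain the ray through $Z_0$. Hence, $\pi\ge\mu f_p>0$ on $\mathcal F$.

We count exact real operations and comparisons, and treat spectral decompositions, scalar powers and logarithms as primitives. The analysis in [1] likewise takes $Z^{1/2}$ and $Z^p$ to be computed exactly. We make no claim about bit complexity.

For $Z\in\mathcal F$ of rank $k$, write $Z=U\Lambda U^T$, where $U\in\mathbb R^{n\times k}$ has orthonormal columns and $\Lambda\succ0$ is diagonal. Set $Z^s=U\Lambda^sU^T$ for $s\in\mathbb R$.

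**Definition 1.** *(cf. [1]) Let $\epsilon\ge0$. A point $Z\in\mathcal F$ is* $\epsilon$-optimal *if $\pi(Z)\le\Gamma^*+\epsilon$. It is an* $\epsilon$-first-order critical point *if, for some $y\in\mathbb R^m$, the matrix $S=C+\mu pZ^{p-1}-\sum_iy_iA_i$ satisfies*
$$
U^TSU\succeq0\quad\text{and}\quad 0\le\operatorname{tr}(SZ)\le\epsilon\,\pi(Z). \tag{2}
$$
*When $\epsilon=0$, we call $Z$ an* exact *first-order critical point.*

We record two standard inequalities, the second being a case of Klein's inequality. Neither is needed to find an exact critical point.

**Proposition 1.** *Let $X,Y\succeq0$ be $n\times n$ matrices and $s\in(0,1)$.*

1) *$\|X^s-Y^s\|_F\le\sqrt n\,\|X-Y\|_F^s$. Consequently, $|f_p(X)-f_p(Y)|\le n\|X-Y\|_F^p$.*
2) *If $X\succ0$, then $f_p(Y)\le f_p(X)+p\operatorname{tr}\big(X^{p-1}(Y-X)\big)$.*

*Proof:* Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be orthonormal eigensystems of $X$ and $Y$. The weights $w_{ij}=(u_i^Tv_j)^2$ have unit row and column sums. By $|\alpha^s-\beta^s|\le|\alpha-\beta|^s$ and Jensen's inequality,
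$$
\|X^s-Y^s\|_F^2=\sum_{i,j}w_{ij}(\alpha_i^s-\beta_j^s)^2\le n\Big(\frac1n\sum_{i,j}w_{ij}(\alpha_i-\beta_j)^2\Big)^s\le n\|X-Y\|_F^{2s}.
$$
The consequence follows from $|\operatorname{tr}M|\le\sqrt n\|M\|_F$. For part 2, multiply $\beta_j^p\le\alpha_i^p+p\alpha_i^{p-1}(\beta_j-\alpha_i)$ by $w_{ij}$ and sum. ∎

## III. A Rank Reduction Algorithm and Its Complexity Analysis

Call $Z=U\Lambda U^T\in\mathcal F$ of rank $k$ *basic* if the matrices $U^TA_1U,\dots,U^TA_mU$ span $\mathcal S^k$. The algorithm lowers the rank until it meets such a point.

**Proposition 2.** *(cf. [9], [10]) From a point of $\mathcal F$ that is not basic, one can compute a point of $\mathcal F$ of smaller rank.*

*Proof:* Choose a nonzero $H\in\mathcal S^k$ orthogonal to every $U^TA_iU$. Then, $Z(t)=U(\Lambda-tH)U^T$ satisfies the equality constraints for all $t$. Let $\gamma=\lambda_{\max}(\Lambda^{-1/2}H\Lambda^{-1/2})$. If $\gamma\le0$, then $Z(t)\in\mathcal F$ for all $t\ge0$, which contradicts boundedness. Thus, $\gamma>0$, and $\Lambda-H/\gamma$ is positive semidefinite and singular. Take $Z(1/\gamma)$. ∎

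**Proposition 3.** *Every basic point is an exact first-order critical point of Problem (1).*

*Proof:* By the spanning property, the linear system
$$
\sum_iy_i\,U^TA_iU=U^TCU+\mu p\Lambda^{p-1}
$$
has a solution $y$. For this $y$, we have $U^TSU=0$ and $\operatorname{tr}(SZ)=\operatorname{tr}(U^TSU\Lambda)=0$. ∎

Starting from $Z_0$, we therefore reach an exact critical point in at most $n-1$ steps. As such a point satisfies (2) for every $\epsilon$, this already proves the polynomial-time guarantee.

Suppose now that a positive definite output is wanted, so that (2) requires $S\succeq0$ on all of $\mathbb R^n$. The matrix $X^{p-1}$ blows up as $X$ approaches the boundary, but this can be undone by scaling on both sides with $X^{(1-p)/2}$.

**Proposition 4.** *Let $Z$ be basic and $\epsilon\in(0,1]$. Then, $X=(1-t)Z+tZ_0$ is a positive definite $\epsilon$-first-order critical point for all sufficiently small $t>0$. A valid $t$ is given by (4) below.*

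*Proof:* Put $\delta=\epsilon/2$ and $q=(1-p)/2$. Since $Z$ is basic, we can choose $y$ so that $B=(\sum_iy_iA_i-C)/(\mu p)$ satisfies $U^TBU=(1-\delta)\Lambda^{p-1}$. Then,
$$
Z^qBZ^q=(1-\delta)UU^T,\qquad \operatorname{tr}(BZ)=(1-\delta)f_p(Z).
$$
Hence, the strict inequalities
$$
X^qBX^q\prec I,\qquad \operatorname{tr}(BX)-(1-\epsilon)f_p(X)>0 \tag{3}
$$
hold at $t=0$, with margins $\delta$ and $\delta f_p(Z)$, respectively. By continuity, they hold for small $t>0$. For such $t$, we have $X\in\mathcal F$ and $X\succ0$, and the matrix $S$ associated with $X$ and $y$ is $\mu p(X^{p-1}-B)$. Thus, (3) gives $S\succ0$ and
$$
0<\operatorname{tr}(SX)<\epsilon\mu pf_p(X)\le\epsilon\,\pi(X).
$$

To make $t$ explicit, let $K=\|B\|_F>0$ and $L=\max\{\|Z\|_F,\|Z_0\|_F\}$, and set
$$
t=\frac h{2L},\qquad h=\min\left\{L,\ \Big(\frac{\delta}{3\sqrt nKL^q}\Big)^{1/q},\ \frac{\delta f_p(Z)}{3K},\ \Big(\frac{\delta f_p(Z)}{3n}\Big)^{1/p}\right\}. \tag{4}
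$$
Then, $\|X\|_F\le L$ and $\|X-Z\|_F\le h$. By Proposition 1, the matrix
$$
X^qBX^q-Z^qBZ^q=(X^q-Z^q)BX^q+Z^qB(X^q-Z^q)
$$
has spectral norm at most $2\sqrt nKL^qh^q\le2\delta/3$. Similarly, the scalar expression in (3) differs from its value at $Z$ by at most $Kh+nh^p\le2\delta f_p(Z)/3$. Both changes are within the margins. ∎

Each step above forms the matrices $U^TA_iU$ in $\mathcal O(mn^3)$ operations and performs Gaussian elimination in $\mathcal O(m^2n^2)$ operations. It also uses $\mathcal O(1)$ spectral decompositions and $\mathcal O(n)$ scalar powers. An accuracy $\epsilon>1$ may be replaced by $1$. We have thus established the following:

**Theorem 1.** *Let $p\in(0,1)$ and $\epsilon>0$. Under Assumptions 1–3, at most $n-1$ rank reduction steps yield an exact first-order critical point of Problem (1), and one further step yields a positive definite $\epsilon$-first-order critical point. In the exact real model, the total cost is $\mathcal O(mn^4+m^2n^3)$ arithmetic operations, $\mathcal O(n)$ spectral decompositions and $\mathcal O(n^2)$ scalar powers, independently of $\epsilon$, $p$, $\mu$, $R$ and $r$.*

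We remark that rank reduction can be made a descent method. Choose the sign of $H$ so that $\operatorname{tr}\big((U^TCU+\mu p\Lambda^{p-1})H\big)\ge0$. Proposition 1, applied to $\Lambda$ and $\Lambda-H/\gamma$, then shows that $\pi$ does not increase.

It should also be noted that criticality in the sense of Definition 1 does not imply local optimality. If $\mathcal F=\{Z\succeq0:\operatorname{tr}Z=1\}$, then $vv^T$ is basic for every unit vector $v$. However, $\pi(vv^T)=v^TCv+\mu$ is not locally minimal unless $v$ is an eigenvector of $C$.

## IV. The Original Potential Reduction Algorithm

We now turn to the algorithm named in [1, Theorem 1]. Given $\epsilon>0$, it uses
$$
\rho=\frac{n+\sqrt n}{\min\{p,\epsilon\}},\qquad \phi(Z)=\rho\log\pi(Z)-\log\det Z,\qquad \underline\phi=\Big(\rho-\frac np\Big)\log\epsilon+\frac np\log(\mu n).
$$
At a feasible iterate $Z\succ0$, let $\tilde A_i=Z^{1/2}A_iZ^{1/2}$ and
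$$
Q=\frac{\rho}{\pi(Z)}Z^{1/2}(C+\mu pZ^{p-1})Z^{1/2}-I.
$$
Let $P=Q-\sum_i\nu_i\tilde A_i$ be the component of $Q$ orthogonal to all the $\tilde A_i$. Starting from $Z_0$, the algorithm stops if $\phi(Z)\le\underline\phi$ or $\|P\|_F<1$. Otherwise, it moves to
$$
Z^+=Z^{1/2}(I+D)Z^{1/2},\qquad D=-\frac{P}{3\|P\|_F}.
$$
We examine the three cases in turn.

*Case 1:* $\phi(Z)\le\underline\phi$. The AM–GM inequality gives $\pi(Z)\ge\mu n(\det Z)^{p/n}$, that is,
$$
\phi(Z)\ge\Big(\rho-\frac np\Big)\log\pi(Z)+\frac np\log(\mu n).
$$
As $\rho>n/p$, we get $\pi(Z)\le\epsilon\le\Gamma^*+\epsilon$. Hence, $Z$ is $\epsilon$-optimal.

*Case 2:* $\|P\|_F<1$. With $y=\pi(Z)\nu/\rho$ in Definition 1, we have
$$
\frac{\rho}{\pi(Z)}Z^{1/2}SZ^{1/2}=I+P\succ0.
$$
Thus, $S\succ0$. Taking traces gives $0<\operatorname{tr}(SZ)/\pi(Z)\le(n+\sqrt n)/\rho\le\epsilon$, so $Z$ is an $\epsilon$-first-order critical point.

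*Case 3:* Neither test is met. Since $D$ is orthogonal to the $\tilde A_i$ and $\|D\|_F=1/3$, the point $Z^+$ is feasible and positive definite. By $\log x\le x-1$ and Proposition 1,
$$
\rho\log\frac{\pi(Z^+)}{\pi(Z)}\le\operatorname{tr}\big((Q+I)D\big)=\operatorname{tr}D-\frac{\|P\|_F}{3}\le\operatorname{tr}D-\frac13.
$$
For $x\ge-1/3$, we have $\log(1+x)\ge x-\frac34x^2$, because the difference vanishes at $0$ and its derivative $x\big(\frac32-\frac1{1+x}\big)$ is nonpositive for $x\le0$ and nonnegative for $x\ge0$. Summing over the eigenvalues of $D$ yields
$$
\log\frac{\det Z^+}{\det Z}\ge\operatorname{tr}D-\frac1{12}.
$$
Subtracting the two estimates gives $\phi(Z^+)\le\phi(Z)-1/4$.

Finally, the Cauchy–Schwarz and Jensen inequalities give $\pi(Z_0)\le M$, where $M=R\|C\|_F+\mu R^pn^{1-p/2}$. Hence, $\phi(Z_0)\le\rho\log M-n\log r$, and Case 1 must occur once the potential has fallen from this value to $\underline\phi$. Each iteration costs one spectral decomposition, one orthogonal projection and $\mathcal O(m)$ matrix products. This proves [1, Theorem 1], with the same iteration count as in [1]:

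**Theorem 2.** *Let $p\in(0,1)$ and $\epsilon>0$. Under Assumptions 1–3, the potential reduction algorithm stops at an $\epsilon$-optimal solution or an $\epsilon$-first-order critical point of Problem (1) after at most $\max\{0,\lceil\eta\rceil\}$ updates, where*
$$
\eta=4\left(\rho\log\frac M\epsilon+\frac np\log\frac{\epsilon}{\mu nr^p}\right).
$$
*In particular, for fixed $p$ and $\epsilon$, it runs in polynomial time in the exact real model.*

## V. Conclusion

Under the assumptions of [1] and in exact real arithmetic, a first-order critical point of a Schatten-regularized SDP can be found by a simple dichotomy: either a linear system supplies the multipliers, or the rank can be lowered. This removes both the $\epsilon$-optimal alternative and the dependence of the operation count on $\epsilon$. The method relies on exact rank tests, and the step (4) can be very small, so its behavior in finite precision remains to be studied.
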